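\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Problem}{Problem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\title{\bf Backward Mean Field Games with Non-Monotone Coupling:\\
Unique Nash Equilibria and Limits with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We carry out the direct method for a class of nonlinear backward mean field games. Each of $N$ agents controls a scalar linear backward stochastic differential equation, whose terminal value is an increasing bi-Lipschitz $C^1$ function of the agent's own Brownian motion. The costs are quadratic, apart from a bounded Lipschitz $C^1$ coupling through the state average which need not be monotone or small. Suppose that the weight on the initial state is at least the weight on the martingale integrand. We prove that, on every horizon, the game has exactly one open-loop Nash equilibrium for all large $N$. Every limit of its state average solves a control problem in which a martingale is chosen, and the whole sequence converges for generic couplings. This martingale is a common noise created by the equilibrium. Its jumps obey a tangent rule, and under a nondegeneracy condition on the coupling it has no continuous part. In an explicit example the fixed-point approach has a unique solution, while the Nash equilibria converge to a mean field driven by a Poisson process.

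\section{Introduction}

There are two ways to pass from a large population to a {\it mean field game} (MFG). The fixed-point approach \cite{HMC} replaces the state average by a deterministic function and imposes consistency. The direct approach \cite{LL} solves the $N$-agent game and then lets $N\to\infty$. For forward {\it linear-quadratic} (LQ) games the two are compared in \cite{HZ}. For forward LQ games with a nonlinear, non-monotone coupling through the mean, Delarue and Foguen Tchuendom \cite{DF} and Cecchin and Dianetti \cite{CD} showed that the direct approach selects among the fixed-point solutions. In \cite{CD}, every limit is supported on the minimizers of a deterministic control problem. Limits of approximate equilibria can be more general random objects \cite{Lacker}.

Less is known when the states solve {\it backward stochastic differential equations} (BSDEs). Backward LQ games were solved by the fixed-point approach in \cite{DHW,HWW}, building on the control theory of \cite{LZ}. Z.~Huang \cite{Huang} proved well-posedness of limiting games with forward-backward states under monotonicity. Our starting point is the work of Si and Shi \cite{SS}, who applied the direct approach to a backward LQ game in which the martingale integrands enter the cost, and arrived at a deterministic mean field. Their work raises two questions. Is the backward $N$-agent game solvable when the coupling is strong and not monotone? If it is, does the direct approach lead to a fixed-point solution?

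We answer both questions for scalar states and a bounded coupling through the state average. The first answer is yes, and the second is no. The main results, all under Assumptions \ref{A1}--\ref{A3} below, are the following.
\begin{itemize}
\item For all large $N$ and on every horizon there is exactly one open-loop Nash equilibrium (Theorem \ref{thm:nash}).
\item Every limit of the equilibrium state average is optimal in a control problem over drifts and martingales, and the agents are conditionally independent given this limit (Theorem \ref{thm:limit}). For generic couplings the whole sequence converges to a Markov process (Theorem \ref{thm:generic}).
\item The jumps of the limit obey a tangent rule for an explicit potential $H$. The continuous martingale part can move only where $H_{yy}=0$, and it vanishes if this set is thin (Theorem \ref{thm:jumps}).
\item Jumps do occur. There are smooth data for which the fixed-point solution is unique and the equilibria converge to $\rho(t)(-1)^{\Pi_t}$, where $\Pi$ is a Poisson process (Theorem \ref{thm:poisson}). Jumps also occur with constant coefficients and a $\tanh$ coupling (Proposition \ref{prop:tanh}).
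\end{itemize}

The first result concerns a coupled forward-backward equation whose forward component carries no noise. The nondegenerate theory \cite{Delarue}, which underlies the forward case, does not apply. Equations of this degenerate type were studied in \cite{CaDe,PP}, with global results under additional structural conditions. We follow the scheme of extending a decoupling field by an a priori gradient bound \cite{Delarue,MWZZ}; BMO estimates were used for that purpose in \cite{FIP}. The new step is a Wronskian identity which bounds the gradient by the martingale integrand.

Identifying the equilibrium average with a minimizer and then passing to the limit is the strategy of \cite{CD}. Our limiting problem resembles the optimization over martingales that Cardaliaguet and Rainer \cite{CR} found in games with incomplete information. They construct purely discontinuous optimizers under regularity assumptions on the value function, and their martingales living on two curves suggested our first example. Theorem \ref{thm:jumps} applies to every optimizer and assumes nothing about the value function.

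Section 2 formulates the problem, Section 3 solves the $N$-agent game, and Section 4 studies its limit. Section 5 contains the examples, and Section 6 concludes.

\section{Problem formulation}

Fix $T>0$ and independent scalar Brownian motions $W_1,W_2,\ldots$. In the $N$-agent game, $\{\F_t\}$ is the augmented filtration of $W=(W_1,\ldots,W_N)$, and $\{\F^i_t\}$ is that of $W_i$. Let $L^2_\F$ be the space of square-integrable progressively measurable processes. Solutions of stochastic equations are always required to be square-integrable. We write $\E_t=\E[\,\cdot\,|\F_t]$ and $a^{(N)}=\frac1N\sum_{i=1}^Na_i$, and we often omit the time variable.

Agent $i$ chooses $u_i\in L^2_\F$ and has the real-valued state
\begin{equation}\label{state}
dx_i=(Ax_i+Bu_i)\,dt+z_i\cdot dW,\qquad x_i(T)=\xi_i,
\end{equation}
where $z_i=(z_{i1},\ldots,z_{iN})$. The cost is
\begin{equation}\label{cost}
\mathcal J_i=\E\int_0^T\Big[\tfrac12\big(Qx_i^2+Ru_i^2+S|z_i|^2\big)
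+\int_0^{x_i}\gamma\Big(t,x^{(N)}-\frac yN\Big)dy\Big]dt+\tfrac12G\big(x_i(0)-\eta\big)^2 .
\end{equation}
Thus $\gamma$ is a price that depends on the average position, and the agent pays the going price for each unit added. The coupling term equals $x_i\gamma(t,x^{(N)})+O(x_i^2/N)$. Up to terms that agent $i$ does not control, the scalar running cost of \cite{SS} with equal weights $S_j=S$ has this form with an affine $\gamma$ and an $O(1/N)$ change in $Q$.

\begin{Problem}
Find the open-loop Nash equilibria, that is, the profiles $(u_1,\ldots,u_N)$ in which each $u_i$ minimizes $\mathcal J_i$ over $L^2_\F$ given the other controls. Determine their limits as $N\to\infty$.
\end{Problem}

\begin{Assumption}\label{A1}
The functions $A,B,Q,R$ are continuous on $[0,T]$, with $B\ne0$ and $Q,R>0$ everywhere. The numbers $S\ge0$, $G\ge0$ and $\eta$ are constants. The functions $\gamma$ and $\gamma_y$ are bounded and continuous on $[0,T]\times\R$.
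\end{Assumption}

\begin{Assumption}\label{A2}
$\xi_i=\phi(W_i(T))$, where $\phi\in C^1(\R)$ and $0<\sigma\le\phi'\le\bar\sigma<\infty$.
\end{Assumption}

\begin{Assumption}\label{A3}
$G\ge S$.
\end{Assumption}

Assumptions \ref{A1} and \ref{A2} are in force throughout. We put $\mu=\E\xi_1$, $N_0=\|\gamma_y\|_\infty/\min Q$, $\Gamma(t,y)=\int_0^y\gamma(t,y')dy'$, and
\begin{equation}\label{notation}
\begin{gathered}
k=B^2/R,\qquad \alpha=A+kS,\qquad \theta=Q-2AS-kS^2,\\
H(t,y)=\tfrac12\theta y^2+\Gamma(t,y),\qquad h=H_y,\qquad
\mathcal G(y)=\tfrac12G(y-\eta)^2-\tfrac12Sy^2,\qquad g=\mathcal G'.
\end{gathered}
\end{equation}
Finally, $L=\|\alpha\|_\infty+\|k\|_\infty+\|h_y\|_\infty$.

\section{Design of the equilibrium strategies}

We first separate the individual fluctuations from the average. For a square-integrable terminal value $\zeta$, the linear system
\begin{equation}\label{linear}
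d\hat x=(A\hat x-k\hat p)dt+\hat z\cdot dW,\quad
d\hat p=-(A\hat p+Q\hat x)dt-S\hat z\cdot dW,\quad
\hat x(T)=\zeta,\quad \hat p(0)=-G\hat x(0)
\end{equation}
is the optimality system of the uniformly convex problem \eqref{state}--\eqref{cost} with $\gamma=0$ and $\eta=0$. It therefore has a unique solution, which is linear in $\zeta$; see \cite{LZ} for its feedback form. Let $(\hat x_i,\hat p_i,\hat z_i)$ correspond to $\zeta=\xi_i-\mu$, and put $\hat u_i=-R^{-1}B\hat p_i$. This solution can be constructed in the filtration $\{\F^i_t\}$, so the pairs $(\hat x_i,\hat u_i)$ are i.i.d.\ and do not depend on $N$. They are centered, because the expectations solve \eqref{linear} with $\zeta=0$.

\begin{Lemma}\label{lem:reduction}
Let $N\ge N_0$. The Nash equilibria correspond one-to-one to the solutions $(q,m,z)$ of
\begin{equation}\label{fbsde}
dq=-\big(\alpha q+h(t,m)\big)dt,\qquad dm=(\alpha m-kq)\,dt+z\cdot dW
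\end{equation}
with $m_T=\xi^{(N)}$ and $q_0=-g(m_0)$. The correspondence is
\begin{equation}\label{form}
x_i=m+\hat x_i-\hat x^{(N)},\qquad u_i=u+\hat u_i-\hat u^{(N)},\qquad u=-R^{-1}B(q-Sm).
\end{equation}
\end{Lemma}

\begin{proof}
The coupling term in \eqref{cost} equals $N\Gamma(t,x^{(N)})-N\Gamma(t,x^{(N)}-x_i/N)$, and the second term does not depend on $x_i$. The $x_i$-derivative of the running cost is thus $Qx_i+\gamma(t,x^{(N)})$. It is nondecreasing in $x_i$ when $N\ge N_0$, so $\mathcal J_i$ is convex in $u_i$. Define $p_i$ by
\[
dp_i=-\big(Ap_i+Qx_i+\gamma(t,x^{(N)})\big)dt-Sz_i\cdot dW,\qquad p_i(0)=-G(x_i(0)-\eta).
\]
As in \cite{SS}, It\^o's formula for the product of $p_i$ and the variation of $x_i$ shows that the gradient of $\mathcal J_i$ in $u_i$ is $Ru_i+Bp_i$. Hence a profile is an equilibrium if and only if $u_i=-R^{-1}Bp_i$ for all $i$.

This system holds if and only if its average holds and the differences from the average solve \eqref{linear} with $\zeta=\xi_i-\xi^{(N)}$. Put $m=x^{(N)}$, $z=z^{(N)}$ and $q=p^{(N)}+Sm$. The stochastic integrals cancel in $q$, and the averaged system becomes \eqref{fbsde} with the stated boundary conditions.
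\end{proof}

We next recall the short-time theory. Write $W^{t,w}_r=w+W_r-W_t$.

\begin{Lemma}\label{lem:local}
For each $K$ there is $\delta(K)>0$ with the following property. Let $\Xi(x,w)$ be $C^1$ on $\R\times\R^N$ with bounded gradient and $|\Xi_x|\le K$. Let $0\le t\le\tau\le T$ with $\tau-t\le\delta(K)$. For all square-integrable $\F_t$-measurable $(x,w)$, system \eqref{fbsde} has a unique solution on $[t,\tau]$ with $q_t=x$ and $m_\tau=\Xi(q_\tau,W^{t,w}_\tau)$. The solution depends in a Lipschitz way on additive $L^2$ perturbations of the drifts and of the terminal value. Moreover,
\begin{equation}\label{field}
m_r=V(r,q_r,W^{t,w}_r)
\end{equation}
for a continuous deterministic function $V$ that is $C^1$ in $(x,w)$ with bounded gradient.
\end{Lemma}

\begin{proof}
This is standard \cite{Antonelli,Delarue}, and we recall the argument. Given $q$, solve the backward equation for $m$ and then the forward equation for a new $q$. In the norm $\sup_r\|q_r\|_{L^2}$, this map has Lipschitz constant at most $C(1+K)(\tau-t)$, with $C$ depending only on $L$ and $T$. For short intervals it is a contraction, which gives existence, uniqueness and Lipschitz dependence on the data. Setting $V(t,x,w)=m_t$ for deterministic $(x,w)$, we obtain \eqref{field} from uniqueness. Difference quotients in $(x,w)$ solve linear systems with the same contraction constant, whose coefficients converge boundedly in probability. They therefore converge to the solution of the linearized system, which is continuous in $(x,w)$ for the same reason.
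\end{proof}

Start from $V(T,x,w)=\frac1N\sum_j\phi(w_j)$ and apply the lemma repeatedly, with $\Xi=V(\tau,\cdot,\cdot)$. Suppose that finitely many steps define $V$ on $[s,T]$. Then, by concatenation, \eqref{fbsde} has a unique solution on $[t,T]$ from every $(t,x,w)$ with $t\ge s$, and \eqref{field} holds. The next estimate prevents the steps from shrinking.

\begin{Proposition}\label{prop:apriori}
There is a constant $K_N$, independent of $s$, such that $0\le V_x\le K_N$ on $[s,T]\times\R\times\R^N$.
\end{Proposition}

\begin{proof}
Fix a deterministic $(t,x,w)$ and let $(q,m,z)$ be the corresponding solution.

\emph{Step 1: the energy of $z$ is bounded.} The Riccati equation $\dot\Sigma=2A\Sigma+Q\Sigma^2-k$, $\Sigma(T)=0$, has a nonnegative solution on $[0,T]$. The function $P=\Sigma/(1+S\Sigma)$ satisfies
\[
\dot P=2\alpha P+\theta P^2-k,\qquad P(T)=0,\qquad 0\le SP<1 .
\]
With $\Lambda_r=\exp\int_r^T(\alpha+\theta P)$, equation \eqref{fbsde} gives
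\begin{equation}\label{bounded}
d\big[\Lambda(m-Pq)\big]=\Lambda P\gamma(r,m)\,dr+\Lambda z\cdot dW .
\end{equation}
Hence $\int_r^T\Lambda z\cdot dW=\chi-\E_r\chi$, where $\chi=m_T-\int_r^T\Lambda P\gamma$. The conditional variance of $m_T$ is at most $\bar\sigma^2T$, and $\gamma$ is bounded. So there is $C_0$, depending only on the data, such that
\begin{equation}\label{bmo}
\E_r\int_r^T|z|^2\le C_0,\qquad t\le r\le T .
\end{equation}

\emph{Step 2: $V_x$ is dominated by $V_{w_1}$.} By \eqref{field}, $q$ solves pathwise an ordinary differential equation whose vector field is $C^1$ and Lipschitz in $(q,w)$. Hence $(X,Y)=\partial_x(q,m)$ and $(X',Y')=\partial_{w_1}(q,m)$ exist pathwise and are bounded. Differentiating the first equation of \eqref{fbsde} and the identity $m_r=\E_r[m_T-\int_r^T(\alpha m-kq)]$, we find that both pairs solve
\[
dX=-\big(\alpha X+h_y(r,m)Y\big)dr,\qquad dY=(\alpha Y-kX)\,dr+d(\text{martingale}).
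\]
The boundary values are $X_t=1$, $Y_T=0$, $X'_t=0$ and $Y'_T\ge\sigma/N$. Put $a_r=V_x(r,q_r,W^{t,w}_r)$. Then $Y=aX$, and so
\begin{equation}\label{X}
X_r=\exp\Big(-\int_t^r(\alpha+h_ya)\Big)>0,\qquad
Y_r=\E_r\int_r^Te^{-\int_r^{r'}\alpha}\,kX_{r'}\,dr'\ge0 .
\end{equation}
In particular $V_x(t,x,w)=Y_t\ge0$. Since $X$ and $Y$ are nonnegative, $f(r)=\E(X_r+Y_r)$ satisfies $|f'|\le Lf$. Therefore
\[
1+V_x(t,x,w)=f(t)\le e^{LT}f(T)=e^{LT}\E X_T .
\]
On the other hand, the Wronskian $XY'-X'Y$ is bounded and has zero drift. Comparing its expectations at $t$ and at $T$ gives
\[
V_{w_1}(t,x,w)=\E[X_TY'_T]\ge\frac\sigma N\,\E X_T .
\]
As $(t,x,w)$ was arbitrary, we have on all of $[s,T]\times\R\times\R^N$
\begin{equation}\label{cone}
0\le V_x\le C_1V_{w_1},\qquad C_1=Ne^{LT}/\sigma .
\end{equation}

\emph{Step 3: the first component of $z_r$ is $V_{w_1}(r,q_r,W^{t,w}_r)$.} Consider
\[
\varepsilon^{-1}\E_{r-\varepsilon}\big[m_r\big(W_1(r)-W_1(r-\varepsilon)\big)\big].
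\]
By \eqref{fbsde} and Lebesgue's differentiation theorem, it tends in $L^1$ to the first component of $z_r$ for a.e.\ $r$. Now insert \eqref{field}, replace $q_r$ by $q_{r-\varepsilon}$, and integrate by parts in the Gaussian increment. The same expression equals $\E_{r-\varepsilon}V_{w_1}(r,q_{r-\varepsilon},W^{t,w}_r)$ up to an error $O(\sqrt\varepsilon)$ in $L^1$. Letting $\varepsilon\to0$ proves the claim.

\emph{Step 4: conclusion.} By \eqref{cone} and Step 3, $0\le a\le C_1|z|$. By \eqref{bmo},
\[
\E_r\int_r^{r'}La\le LC_1\sqrt{C_0(r'-r)}\le\tfrac12
\qquad\text{if}\quad 0\le r'-r\le\delta_0:=(4L^2C_1^2C_0)^{-1}.
\]
Expand the exponential into integrals over ordered times and condition successively (Khas'minskii's lemma). This gives $\E_r\exp\int_r^{r'}La\le\sum_{n\ge0}2^{-n}=2$ on such intervals. By \eqref{X}, $\E X_T\le e^{LT}2^{\lceil T/\delta_0\rceil}$. Step 2 now yields the claim with $K_N=e^{2LT}2^{\lceil T/\delta_0\rceil}$.
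\end{proof}

\begin{Theorem}\label{thm:nash}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $N\ge N_0$. Then the game has a Nash equilibrium. Under Assumption \ref{A3} it is unique. Every equilibrium is given by \eqref{form}, with
\begin{equation}\label{root}
m_t=V(t,q_t,W_t),\qquad \dot q=-\alpha q-h(t,m),\qquad q_0+g\big(V(0,q_0,0)\big)=0 .
\end{equation}
\end{Theorem}

\begin{proof}
By Proposition \ref{prop:apriori}, Lemma \ref{lem:local} can be applied with the fixed step $\delta(K_N)$, so $V$ exists on $[0,T]$. By Lemma \ref{lem:reduction}, equilibria correspond to the zeros of $x\mapsto x+g(V(0,x,0))$. By \eqref{bounded}, $V(0,x,0)-P(0)x$ is bounded. Since $1+(G-S)P(0)>0$, a zero exists. If $G\ge S$, the derivative $1+(G-S)V_x$ is at least $1$, so the zero is unique.
\end{proof}

\begin{Remark}
Boundedness of $\gamma$ cannot simply be dropped. In the model of \cite{SS}, take $A=-1$, $B=Q=R=S_j=1$, $\Gamma_1=3$, $\eta_1=0$, $T=2$ and $\xi_i=W_i(T)$. An equilibrium would solve \eqref{fbsde} with $\alpha=0$, $k=1$ and $h(y)=-\omega^2y$, where $\omega^2=1-6/N$. Then
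\[
\cos(\omega(T-t))\,m_t-\omega^{-1}\sin(\omega(T-t))\,q_t
\]
is a martingale ending at $\xi^{(N)}$. So each component of $z$ equals $1/(N\cos(\omega(T-t)))$. For $N\ge16$ this is not square-integrable, and there is no equilibrium. In particular, \cite[Theorem 3.2]{SS} needs an additional hypothesis.
\end{Remark}

From now on Assumption \ref{A3} holds and $N\ge N_0$. We denote the equilibrium averages by $(q^N,m^N,z^N,u^N)$. For $u\in L^2_\F$, let $(m,z)$ solve \eqref{state} with terminal value $\xi^{(N)}$, and set
\[
\I_N(u)=\E\int_0^T\Big[\tfrac12\big(Qm^2+Ru^2+S|z|^2\big)+\Gamma(t,m)\Big]dt+\tfrac12G(m_0-\eta)^2 .
\]
This functional need not be convex, so the existence of a minimizer requires an argument.

\begin{Proposition}\label{prop:min}
The control $u^N$ minimizes $\I_N$.
\end{Proposition}

\begin{proof}
The functional $\I_N$ is continuous and G\^ateaux differentiable. It is bounded below because $|\Gamma(t,y)|\le\|\gamma\|_\infty|y|$ and $Q>0$. By Ekeland's principle \cite{Ekeland}, such a functional on a Hilbert space has a minimizing sequence along which the gradient tends to zero. It suffices to show that this sequence converges to $u^N$.

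The gradient at $u$ is $Ru+Bp$, where $dp=-(Ap+Qm+\gamma(t,m))dt-Sz\cdot dW$ and $p_0=-G(m_0-\eta)$. Put $e=BR^{-1}(Ru+Bp)$ and $q=p+Sm$. Then $(q,m,z)$ satisfies the boundary conditions of Lemma \ref{lem:reduction}, and it solves \eqref{fbsde} with $Se$ and $e$ added to the two drifts.

Let $d(t)=\|m_t-V(t,q_t,W_t)\|_{L^2}$. Lemma \ref{lem:local} gives $d(t)\le C(d(\tau)+\|e\|)$ for $0\le\tau-t\le\delta(K_N)$. Since $d(T)=0$, we get $\sup_td(t)\le C\|e\|$, where $C$ may depend on $N$. In particular $|q_0+g(V(0,q_0,0))|\le C\|e\|$, and so $|q_0-q^N_0|\le C\|e\|$. Gronwall's inequality gives $\|q-q^N\|+\|m-m^N\|\le C\|e\|$. Finally $Bu=e-k(q-Sm)$, so $\|u-u^N\|\le C\|e\|$.
\end{proof}

\section{The asymptotic analysis}

Although $\xi^{(N)}\to\mu$, the martingale $\int z^N\cdot dW$ need not vanish. We therefore keep it in the limiting problem.

\begin{Problem}\label{limit}
A \emph{system} consists of a filtered probability space satisfying the usual conditions, a control $u\in L^2_\F$, a centered square-integrable c\`adl\`ag martingale $M$, and a process $m$ such that
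\[
m_t=\E m_0+\int_0^t(Am+Bu)\,dr+M_t,\qquad m_T=\mu .
\]
The $\sigma$-field $\F_0$ need not be trivial. Minimize over all systems
\begin{equation}\label{I}
\I=\E\int_0^T\Big[\tfrac12\big(Qm^2+Ru^2\big)+\Gamma(t,m)\Big]dt+\tfrac12S\,\E M_T^2+\tfrac12G(\E m_0-\eta)^2 .
\end{equation}
\end{Problem}

Put $v=Sm-RB^{-1}u$, so that $dm=(\alpha m-kv)dt+dM$. It\^o's formula gives
$\E M_T^2=\mu^2-(\E m_0)^2-2\E\int_0^Tm(\alpha m-kv)dt$. Substituting this into \eqref{I}, we obtain
\begin{equation}\label{Iv}
\I=\tfrac12S\mu^2+\mathcal G(\E m_0)+\E\int_0^T\big[\tfrac12kv^2+H(t,m)\big]dt .
\end{equation}
Every filtration and every $v\in L^2_\F$ define exactly one system, namely
\begin{equation}\label{Theta}
m_t=\E_t\Theta_t,\qquad \Theta_t=e^{-\int_t^T\alpha}\mu+\int_t^Te^{-\int_t^r\alpha}\,kv_r\,dr .
\end{equation}

\begin{Lemma}\label{lem:limsup}
$\limsup_{N\to\infty}\min\I_N\le\inf\I$.
\end{Lemma}

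\begin{proof}
Suppose first that a system is defined in the filtration $\{\F^1_t\}$. Changing its terminal value from $\mu$ to $\xi^{(N)}$ changes the solution of the BSDE by $O(N^{-1/2})$, so $\I_N(u)\to\I$. It remains to approximate the cost of an arbitrary system by costs of such systems.

The cost is continuous in $v$. We may thus assume that $v=\sum_{j\ge1}v_j1_{(t_j,t_{j+1}]}$ on a uniform grid, with $v_j$ bounded and $\F_{t_{j-1}}$-measurable. Let $\mathbf v=(v_j)_j$. By \eqref{Theta}, $m_t$ is an affine function of $\E_t\mathbf v$ with bounded deterministic coefficients.

Refine the grid to $s_l=l\varepsilon$, $0\le l\le n$, and put $Z_l=\E_{s_l}\mathbf v$, so that $Z_{n-1}=\mathbf v$. By sampling successively from conditional laws, construct a copy $(\tilde Z_l)_{l<n}$ of $(Z_l)_{l<n}$ in which $\tilde Z_l$ is a Borel function of its predecessors and of $W_1(s_{l+1})-W_1(s_l)$. Put $\tilde{\mathbf v}=\tilde Z_{n-1}$. Since $(Z_l)$ is a martingale, $\E[\tilde{\mathbf v}|\F^1_{s_{l+1}}]=\tilde Z_l$. Also $\tilde v_j$ is $\F^1_{t_{j-1}+\varepsilon}$-measurable. So $\tilde{\mathbf v}$ defines an $\{\F^1_t\}$-adapted control with the same law as $v$.

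On $[s_l,s_{l+1})$, replace $\E_t\mathbf v$ by $Z_l$ and $\E[\tilde{\mathbf v}|\F^1_t]$ by $\tilde Z_l$. By orthogonality of martingale increments, each error has squared $L^2(dt\times d\mathbb P)$ norm at most $\varepsilon\E|\mathbf v|^2$. After the replacement the two costs \eqref{Iv} coincide. Hence they differ by $O(\sqrt\varepsilon)$.
\end{proof}

\begin{Theorem}\label{thm:limit}
Let Assumptions \ref{A1}--\ref{A3} hold. Every subsequence of $(m^N,u^N)$ has a further subsequence that converges in law in $L^1(0,T)^2$ to the pair $(m,u)$ of an optimal system for Problem \ref{limit}. Along it, for each fixed $n$, the equilibrium states and controls satisfy
\[
(x_i,u_i)_{i\le n}\Longrightarrow(m+\hat x_i,\;u+\hat u_i)_{i\le n},
\]
where $(m,u)$ is independent of $W_1,\ldots,W_n$.
\end{Theorem}

\begin{proof}
We have $\I_N(u^N)\le\I_N(0)\le C$, so $u^N$ is bounded in $L^2$. Hence the numbers $m^N_0$ are bounded, and the martingales $M^N=\int_0^\cdot z^N\cdot dW$ are bounded in $L^2$. Extend them as constants after $T$.

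We use the theorem of Meyer and Zheng \cite{MZ}: an $L^2$-bounded sequence of c\`adl\`ag martingales has a subsequence that converges in law, for local convergence in Lebesgue measure, to a c\`adl\`ag martingale. Using Skorokhod's representation and uniform integrability, we may assume that $m_0^N\to y$ and
\[
\E\int_0^T|M^N-M|\,dt+\E|M^N_T-M_T|\to0,
\]
where $M$ is a centered square-integrable martingale. Define $(q,m)$ pathwise by
\begin{equation}\label{forward}
q_t=-g(y)-\int_0^t\big(\alpha q+h(r,m)\big)dr,\qquad m_t=y+\int_0^t(\alpha m-kq)\,dr+M_t,
\end{equation}
and put $u=-R^{-1}B(q-Sm)$. These processes are adapted to the filtration of $M$. The pair $(q^N,m^N)$ solves the same equations with data $(m^N_0,M^N)$. By Gronwall's inequality, $(q^N,m^N,u^N)\to(q,m,u)$ in $L^1(dt\times d\mathbb P)$, and $m_T=\lim m^N_T=\mu$. We have thus obtained a system. Since $\Gamma$ is Lipschitz in $y$, Fatou's lemma gives $\I\le\liminf\I_N(u^N)$. The system is optimal by Proposition \ref{prop:min} and Lemma \ref{lem:limsup}.

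For the last claim, let $F$ be bounded and continuous, and put $F_N=F(m^N,u^N)$. By uniqueness, $F_N$ is symmetric in $W_1,\ldots,W_N$. Form $\lfloor N/n\rfloor$ disjoint blocks of $n$ Brownian motions. The conditional expectations of $F_N-\E F_N$ given these blocks are projections onto mutually orthogonal subspaces, and they have equal norms. By Bessel's inequality,
\[
\big\|\E[F_N|W_1,\ldots,W_n]-\E F_N\big\|_{L^2}^2\le\|F\|_\infty^2/\lfloor N/n\rfloor\to0 .
\]
This is the asserted independence in the limit. We conclude by \eqref{form}, because $\hat x^{(N)}$ and $\hat u^{(N)}$ tend to zero in $L^2$.
\end{proof}

Let $\mathcal X$ be the separable Banach space of functions $\tilde\gamma$ on $[0,T]\times\R$ such that $\tilde\gamma$ and $\tilde\gamma_y$ are continuous and vanish at infinity. Its norm is $\|\tilde\gamma\|_\infty+\|\tilde\gamma_y\|_\infty$.

\begin{Theorem}\label{thm:generic}
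Let Assumptions \ref{A1}--\ref{A3} hold. For all $\tilde\gamma$ in a dense $G_\delta$ subset of $\mathcal X$, the following holds for the coupling $\gamma+\tilde\gamma$. All optimal systems have the same law of $m$, this law is Markov, and the whole sequence $(m^N,u^N)$ converges in law.
\end{Theorem}

\begin{proof}
The optimal value is concave and locally bounded as a function of $\tilde\gamma$, hence continuous. By Mazur's theorem \cite{Phelps}, a continuous concave function on a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$ set. Fix a point of this set. Each optimal system provides the supergradient $f\mapsto\E\int_0^T\int_0^{m_t}f(t,y)\,dy\,dt$, and the supergradient is unique. So all optimal systems have the same law of $m_t$ for a.e.\ $t$, and then for every $t$ by right continuity.

Take two optimal systems $(m,v)$ and $(m',v')$, and $s\in[0,T)$. Enlarge the first space by a process on $[s,T]$ whose conditional law, given that space, is the law of $(m',v')|_{[s,T]}$ given $m'_s=y$, evaluated at $y=m_s$. For $F\in\F_s$, follow $(m,v)$ and switch at time $s$ to the new process on the event $F$. The two continuations are conditionally independent given $\F_s$. Each therefore keeps its martingale property in the joint filtration, and we obtain a system with the same $\E m_0$.

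Let $c$ be the conditional expectation given $\F_s$ of the running cost in \eqref{Iv} over $[s,T]$ for the first system. Let $c'(y)$ be that of the second system given $m'_s=y$. Switching changes the cost by $\E[1_F(c'(m_s)-c)]$, which is nonnegative by optimality. Thus $c\le c'(m_s)$ a.s. Exchanging the two systems gives the opposite inequality between the expectations. Hence $c=c'(m_s)$, and every switched system is optimal.

The switched system therefore has the same marginals as $m$. For $t>s$ and bounded Borel $f$, this means
\[
\E[1_Ff(m_t)]=\E\big[1_F\,\E[f(m'_t)|m'_s=y]\big|_{y=m_s}\big].
\]
So $m$ is Markov, with the transition kernels of $m'$. The same applies to $m'$ itself, and the two laws agree. For a limit point of $(m^N,u^N)$, the law of $m$ determines that of $(m,u)$ through \eqref{forward}. Hence there is only one limit point.
\end{proof}

We now determine what kind of noise can appear. Let $M^c$ be the continuous martingale part of $M$, and let $\Delta m_t=m_t-m_{t-}=\Delta M_t$.

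\begin{Theorem}\label{thm:jumps}
For every optimal system of Problem \ref{limit}, and hence for every limit in Theorem \ref{thm:limit}, the following hold almost surely.
\begin{itemize}
\item[(i)] Every jump at a time $t\in(0,T]$ satisfies the tangent rule
\[
H(t,m_t)=H(t,m_{t-})+H_y(t,m_{t-})\,\Delta m_t .
\]
\item[(ii)] $\int_0^T|H_{yy}(t,m_t)|\,d\langle M^c\rangle_t=0$.
\end{itemize}
In particular, $M^c=0$ if the zero set of $H_{yy}$ is covered by countably many graphs of Lipschitz functions of $t$, or if $H$ does not depend on $t$ and $H_{yy}\neq0$ a.e. If $H_{yy}$ has no zero, then $M$ is constant on $[0,T]$.
\end{Theorem}

\begin{proof}
The idea is to compare the given filtration with one that reveals information earlier and with one that reveals it later. Put
\[
D_t(y,x)=H(t,y)-H(t,x)-h(t,x)(y-x),\qquad
\kappa_t(x,y)=\int_0^1(1-\tau)h_y(t,x+\tau y)\,d\tau .
\]
Then $D_t(x+y,x)=y^2\kappa_t(x,y)$, and $\kappa$ is bounded and continuous. By \eqref{Theta}, $m$ has no jump at $T$.

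Let $\{\F'_t\}$ be a filtration that is larger or smaller than $\{\F_t\}$, possibly on an extension of the space. Use as control the projection of $v$ onto the $\{\F'_t\}$-adapted processes. By \eqref{Theta}, the new state is $m'_t=\E[\Theta_t|\F'_t]$, and $\E m'_0=\E m_0$. The projection does not increase $\E\int kv^2$. So optimality in \eqref{Iv} implies
\begin{equation}\label{information}
\E\int_0^TH(t,m_t)\,dt\le\E\int_0^TH(t,m'_t)\,dt .
\end{equation}

\emph{Step 1: earlier information.} Fix $s<t<T$ and $F\in\F_t$. Let $F_\varepsilon$ be the intersection of $F$ with an independent event of probability $\varepsilon$. Put $\F'_r=\F_r$ for $r<s$, and
\[
\F'_r=\big\{(E_1\cap F_\varepsilon)\cup(E_2\setminus F_\varepsilon):E_1\in\F_{r\vee t},\ E_2\in\F_r\big\},\qquad r\ge s .
\]
Then $m'_r=m_r$ for $r\notin[s,t)$. For $r\in[s,t)$, put $m_{r|t}=\E_t\Theta_r$. As a function of $r$, this is the solution of $\dot y=\alpha y-kv$ with $y(t)=m_t$. We have $m'_r=m_{r|t}$ on $F_\varepsilon$, while off $F_\varepsilon$
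\[
m'_r=m_r-\varepsilon\,\frac{\E_r[1_F(m_{r|t}-m_r)]}{1-\varepsilon\E_r1_F}.
\]
Since $h$ is Lipschitz in $y$, it follows that
\[
\E\big[H(r,m'_r)-H(r,m_r)\big]=\varepsilon\,\E\big[1_FD_r(m_{r|t},m_r)\big]+O(\varepsilon^2),
\]
uniformly in $r$. Insert this into \eqref{information} and let $\varepsilon\to0$. As $F\in\F_t$ is arbitrary,
\begin{equation}\label{weierstrass}
\int_s^tD_r(m_{r|t},m_r)\,dr\ge0\qquad\text{a.s.}
\end{equation}
By right continuity, almost surely this holds for all $s<t<T$ at once.

We draw two consequences. First, divide \eqref{weierstrass} by $t-s$ and let $s\uparrow t$. This gives $D_t(m_t,m_{t-})\ge0$ for all $t\in(0,T)$.

Second, let $t_0\in(0,T)$ be a continuity point of $m$ with $h_y(t_0,m_{t_0})<0$. Take $s<t_0<t$ so close that, for $r\in[s,t]$, both $m_r$ and $m_{r|t}$ lie in an interval where $H(r,\cdot)$ is strictly concave. The integrand in \eqref{weierstrass} is then negative unless $m_r=m_{r|t}$. So $m_r=m_{r|t}$ on $[s,t)$, which means that $M$, and hence $[M]$, is constant near $t_0$.

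Together these two facts give
\begin{equation}\label{positive}
\kappa_t(m_{t-},\Delta m_t)\ge0\qquad\text{for $d[M]$-a.e.\ }t\in(0,T),\ \text{a.s.}
\end{equation}

\emph{Step 2: later information.} Write $t'=(t-\delta)^+$ and take $\F'_t=\F_{t'}$. Then $m'_t=\E_{t'}m_t$, and \eqref{information} becomes
\begin{equation}\label{delay}
\E\int_0^TD_t(m_t,m'_t)\,dt\le0 .
\end{equation}
Put $Z_t=M_t-M_{t'}$. The drift of $m$ is square-integrable, so in $L^2(dt\times d\mathbb P)$
\[
\|Z\|=O(\sqrt\delta),\qquad \|m'_t-m_{t'}\|=O(\delta),\qquad \|m_t-m'_t-Z_t\|=O(\delta).
\]
The gradient of $(x,y)\mapsto D_t(x+y,x)$ is bounded by $3L|y|$. We may therefore replace the integrand in \eqref{delay} by $D_t(m_{t'}+Z_t,m_{t'})$, with an error $O(\delta^{3/2})$. For fixed $t$, It\^o's formula for the function $H(t,\cdot)$ gives
\[
\E D_t(m_{t'}+Z_t,m_{t'})=\E\int_{(t',t]}\kappa_t\big(m_{t'}+M_{r-}-M_{t'},\Delta m_r\big)\,d[M]_r .
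\]
Integrate in $t$, use Fubini's theorem and divide by $\delta$:
\[
\E\int_{(0,T)}\Big[\frac1\delta\int_r^{(r+\delta)\wedge T}\kappa_t\big(m_{t'}+M_{r-}-M_{t'},\Delta m_r\big)\,dt\Big]d[M]_r\le O(\sqrt\delta).
\]
The first argument of $\kappa_t$ equals $m_{r-}-\int_{t'}^r(\alpha m-kv)$, which tends to $m_{r-}$. By dominated convergence,
\begin{equation}\label{negative}
\E\int_{(0,T)}\kappa_r(m_{r-},\Delta m_r)\,d[M]_r\le0 .
\end{equation}

\emph{Step 3: conclusion.} By \eqref{positive} and \eqref{negative}, $\kappa_t(m_{t-},\Delta m_t)=0$ for $d[M]$-a.e.\ $t\in(0,T)$. On the atoms of $d[M]$ this is (i), and on its continuous part it is (ii).

For a Lipschitz function $f$ and a Lebesgue null set $\mathcal N$, the occupation times formula for $m-f$ gives $\int_0^T1_{\{m_t-f(t)\in\mathcal N\}}d\langle M^c\rangle_t=0$. With (ii), this proves $M^c=0$ in the two stated cases. If $H_{yy}$ has no zero, then $H(t,\cdot)$ is strictly convex or strictly concave, so (i) also excludes jumps.
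\end{proof}

\section{Examples}

We first recall the fixed-point approach. One replaces the coupling term in \eqref{cost} by $x_i\gamma(t,\bar m_t)$, with $\bar m$ deterministic, and requires the optimal state to have mean $\bar m$. Split the optimality system into its mean and its centered part, as in Lemma \ref{lem:reduction}. The fixed-point solutions are then the solutions of \eqref{fbsde} with $z=0$, $m_T=\mu$ and $q_0=-g(m_0)$. Equivalently, they are the critical points of $\I$ restricted to deterministic systems.

\begin{Theorem}\label{thm:poisson}
Let $A=-1$, $B=Q=R=S=1$, $G=2$, $\eta=\frac12$ and $\xi_i=W_i(T)$. Let $0<t_1<T$, and let $\lambda\ge0$ be a smooth function on $[0,T]$ that vanishes on $[t_1,T]$. There are a smooth $\gamma$ satisfying Assumption \ref{A1} and a smooth $\rho$, positive on $[0,T)$, such that:
\begin{itemize}
\item[(i)] the fixed-point approach has exactly one solution;
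\item[(ii)] the state averages of the unique Nash equilibria converge in law in $L^1(0,T)$ to
\[
m_t=\rho(t)(-1)^{\Pi_t},
\]
where $\Pi$ is a Poisson process with intensity $\lambda(t)$.
\end{itemize}
\end{Theorem}

\begin{proof}
Here $k=1$, $\alpha=0$, $\theta=2$, $\mu=0$ and $\mathcal G(y)=\frac12(y-1)^2-\frac14$.

\emph{Construction.} Choose a smooth concave $\ell$ with $\ell=1$ on $[0,t_1]$, $\dot\ell<0$ on $(t_1,T]$ and $\ell(T)=0$, which is affine near $T$. Put
\[
\beta=-\dot\ell/\ell,\qquad \nu=-\ddot\ell/\ell,\qquad \rho(t)=\ell(t)\exp\Big(2\int_0^t\lambda\Big).
\]
Then $\nu\ge0$ is smooth on $[0,T]$, $\beta\ge0$, $\dot\beta=\nu+\beta^2$, and $\beta=1/(T-t)$ near $T$.

Let $\Psi$ be smooth, even and convex, with $\Psi=0$ on $[-\max\rho,\max\rho]$ and $\Psi''=1$ outside a compact set. Define
\[
U(t,y)=(2+\nu(t))\Psi(y)+\varepsilon\,\frac{(y^2-\rho(t)^2)^2}{1+y^4},\qquad
\gamma(t,y)=U_y(t,y)-(2+\nu(t))y .
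\]
Here $\varepsilon>0$ is so small that $U_{yy}\ge-1/(2T(1+T))$. The functions $\gamma$ and $\gamma_y$ are bounded. We have $U\ge0$, with equality exactly at $y=\pm\rho(t)$. Up to a function of $t$ alone, $H=U-\frac12\nu y^2$.

\emph{Proof of (ii).} For any system, $dm=-v\,dt+dM$. For $\tau<T$, It\^o's formula for $\beta m^2$ gives
\begin{equation}\label{square}
\E\int_0^\tau(v^2-\nu m^2)\,dt=\E\int_0^\tau(v-\beta m)^2dt+\E\int_0^\tau\beta\,d[M]-\beta(\tau)\E m_\tau^2 .
\end{equation}
By \eqref{Theta}, $\E m_\tau^2\le(T-\tau)\E\int_\tau^Tv^2dt$, so the last term tends to zero as $\tau\to T$. Up to an additive constant, \eqref{Iv} therefore equals
\[
\tfrac12(\E m_0-1)^2+\E\int_0^T\big[\tfrac12(v-\beta m)^2+U(t,m)\big]dt+\tfrac12\E\int_{(0,T)}\beta\,d[M].
\]
All terms are nonnegative. Since $\dot\rho=(2\lambda-\beta)\rho$, the processes $m=\rho(-1)^\Pi$ and $v=\beta m$ form a system. All terms vanish for it, because $\beta=0$ up to $t_1$ and $M$ is constant afterwards.

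Hence every optimal system has $\E m_0=1$, $v=\beta m$ and $|m_t|=\rho(t)$. The last equality holds for all $t$, by right continuity. So $\varsigma=m/\rho$ takes the values $\pm1$ on $[0,T)$, starts at $1$, and satisfies $d\varsigma=-2\lambda\varsigma\,dt+\rho^{-1}dM$. The process $\Pi=-\frac12\int\varsigma_-\,d\varsigma$ counts its sign changes and has compensator $\int\lambda\,dt$. By Watanabe's theorem \cite{Bremaud}, a counting process with continuous deterministic compensator is Poisson. Theorem \ref{thm:limit} now gives (ii).

\emph{Proof of (i).} A deterministic system is a path in $H^1(0,T)$ that vanishes at $T$. For such a path $y$, formula \eqref{square} gives
\[
\mathcal Q(y):=y(0)^2+\int_0^T(\dot y^2-\nu y^2)\,dt=y(0)^2+\int_0^T(\dot y+\beta y)^2dt .
\]
Since $(y/\ell)'=(\dot y+\beta y)/\ell$ and $\ell$ is nonincreasing, $|y(t)|\le|y(0)|+\int_0^T|\dot y+\beta y|$. Thus $\int_0^Ty^2\le T(1+T)\mathcal Q(y)$, and consequently $\int_0^T\dot y^2\le C\mathcal Q(y)$. The second variation of $\I$ in the direction $y$ is $\mathcal Q(y)+\int_0^TU_{yy}y^2\ge\frac12\mathcal Q(y)$. So $\I$ is uniformly convex on deterministic systems, and it has exactly one critical point there.
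\end{proof}

When $\lambda\not\equiv0$, the limit in (ii) is discontinuous with positive probability, so it is not the fixed-point solution. The next example shows that jumps do not require a specially designed coupling.

\begin{Proposition}\label{prop:tanh}
Let $A,B,Q,R$ be constant, with $\alpha<0$ and $G>S$. Let $\xi_i=W_i(T)$ and $\gamma(y)=-J\tanh y$ with $J>\theta$. Let $y_*$ be the positive root of $\theta y=J\tanh y$. Then every limit in Theorem \ref{thm:limit} has $M^c=0$, and, uniformly over these limits,
\[
\E\sum_{0<t\le T}(\Delta m_t)^2=2|\alpha|\,y_*^2\,T+O(\sqrt T)\qquad\text{as }T\to\infty .
\]
\end{Proposition}

\begin{proof}
We have $\theta=Q-2\alpha S+kS^2>0$ and $H(y)=\frac12\theta y^2-J\log\cosh y$. The function $H''$ has two zeros, so $M^c=0$ by Theorem \ref{thm:jumps}. Also $H(y)-H(y_*)\ge c(|y|-y_*)^2$ for some $c>0$.

Let $T\ge1$. Consider the system that equals $y_*(-1)^{\Pi_t}$ on $[0,T-1]$, with $\Pi$ Poisson of rate $|\alpha|/2$, and then moves linearly to $0$. It has $v=0$ on $[0,T-1]$, so its cost is at most $TH(y_*)+C$, with $C$ independent of $T$. Since $\mathcal G$ is bounded below, every optimal system satisfies
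\[
\E\int_0^T\big[v^2+(|m|-y_*)^2\big]dt\le C .
\]
Hence $\E\int_0^Tm^2dt=y_*^2T+O(\sqrt T)$ and $\E\int_0^Tmv\,dt=O(\sqrt T)$. Averaging the identity $m_0=\E_0[m_t-\int_0^t(\alpha m-kv)]$ over $t\in[0,1]$ gives $\E m_0^2\le C$. By It\^o's formula and $m_T=0$,
\[
\E\sum_{0<t\le T}(\Delta m_t)^2=-\E m_0^2-2\E\int_0^Tm(\alpha m-kv)\,dt,
\]
and the claim follows.
\end{proof}

\section{Conclusion}

For scalar backward games with a bounded coupling through the state average, the direct method can be completed on every horizon without monotonicity of the coupling, under Assumptions \ref{A1}--\ref{A3}. The noise in the terminal values makes the Nash equilibrium unique. The same noise can survive in the limit as a common jump process, which the deterministic fixed-point approach does not detect.

Three questions remain open. (i) The proof of Proposition \ref{prop:apriori} uses the positivity of a scalar derivative, and it does not cover vector-valued states. (ii) If different Brownian motions carry different weights $S_j$, as in \cite{SS}, the stochastic integrals in $q$ no longer cancel. (iii) We have obtained no rate of convergence.

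\end{document}
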